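# On the Error Exponent of Plug-in Tests in Bayesian Multiple Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian multiple hypothesis testing on an alphabet of $k$ letters when each hypothesis is known only through a training sequence that is $\alpha$ times as long as the test sequence. A plug-in test turns each training sequence into a representative distribution and applies the nearest neighbor rule. We ask how the representatives should be formed, and how much of the Chernoff information the best choice retains. If all pairwise Chernoff informations are at least $d$, the best error exponent that can be guaranteed is
$$(1+o(1))\,\sigma d,\qquad \sigma=\min\left\{1,\frac{\ln(1+\alpha)}{\ln k}\right\},$$
as $k\to\infty$, uniformly in $\alpha$. More generally, the effect of training is to restrict the parameter in the definition of Chernoff information to $(0,\sigma)$. Adding $1/(k\ln k)$ to every empirical frequency attains this exponent. The converse covers every estimator, and every linear test whose weights are trained one hypothesis at a time. Retaining a fraction $\theta$ of the Chernoff information therefore takes $\alpha=k^{\theta+o(1)}$. In contrast, rounding towards the pooled training data retains it with $\alpha$ independent of $k$.

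## 1. Introduction

Many classifiers fit one distribution to each class, smooth it, and select the class under which the observation is most likely. Naive Bayes text categorization is the standard example [1], and the choice of smoothing has a large literature in language modeling [2]. These tests are fast, and a class can be added without retraining the others.

When the distributions are known, the nearest neighbor (NN) rule in KL divergence attains the optimal Bayesian error exponent, which is the smallest pairwise Chernoff information [3]. Afşer [4] adapted this rule to nominal distributions $Q_j$ that lie within variational distance $\epsilon$ of the true ones. His test uses the rounded distributions
$$\bar P_j(x)=\frac{Q_j(x)+\epsilon}{1+k\epsilon},\tag{1}$$
and his bound on its exponent loses $\ln(1+k\epsilon)$. He suggested taking $Q_j$ to be the type of a training sequence, and left the analysis to future work. Applied directly, his bound needs $\epsilon=O(1/k)$. It therefore certifies a fixed exponent only when the ratio $\alpha$ of training length to test length is of order $k^2$.

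Work on error exponents with training sequences has mostly concerned other tests. Gutman [5] gave a test that is optimal in a Neyman–Pearson sense and whose statistic is nonlinear in the test type. Its second-order behavior is studied in [6], and its Bayesian exponent in [7]. A classifier based on the Bayes code is analyzed in [8], and the test of Devroye, Györfi and Lugosi is applied to classification in [9]. Two results are closer to ours. Boroumand and Guillén i Fàbregas [10] determine the exponents of a likelihood ratio test with given mismatched distributions. Mourtada [11] shows that estimating a distribution in KL divergence with high probability costs a factor $\ln k$ in the deviation term. The latter is a counterpart of our result for small $\alpha$. It gives no converse for testing, since good weights need not come from good estimates.

To our knowledge, the best exponent over *all* ways of forming the representatives has not been considered. We determine it asymptotically in $k$, with the exact constant and for every $\alpha$. The rounding (1) turns out to be optimal, provided that $\epsilon$ is chosen from the alphabet size alone. We also show that the remaining loss comes from training the hypotheses separately.

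Section 2 contains the definitions. Section 3 bounds the error probability of the rounded test and gives a converse for all plug-in tests. Section 4 combines the two bounds, and Section 5 lists what remains open. The propositions are proved in the Appendix.

## 2. Preliminaries

### 2.1 Notation

The alphabet $\mathcal X$ has $k$ letters, and logarithms are natural. A distribution is *positive* if it gives positive mass to every letter of the set on which it is defined. We write $\langle W,f\rangle=\sum_xW(x)f(x)$, with $0\cdot(-\infty)=0$, and $u_\pm=\max\{\pm u,0\}$. For $K>1$ we put
$$\sigma_K=\min\left\{1,\frac{\ln(1+\alpha)}{\ln K}\right\},\qquad \sigma=\sigma_k .$$

### 2.2 Statistical distances

We denote the variational distance by $V(A,B)=\frac12\sum_x|A(x)-B(x)|$ and the KL divergence by $D(A\|B)$. The *Chernoff curve* of a pair is
$$\phi_{A,B}(s)=-\ln\sum_xA(x)^{1-s}B(x)^s,\qquad 0<s<1 .$$
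Its supremum is the Chernoff information $C(A,B)$, and $\phi_{A,B}(1/2)$ is the Bhattacharyya distance.

The curve is infinite if the supports are disjoint. Otherwise it is concave and nonnegative, so $\phi(s)/s$ is nonincreasing and $\phi(s)/(1-s)$ is nondecreasing. If $A\neq B$ are positive, then $\phi$ is smooth and strictly concave on $[0,1]$, vanishes at both ends, and satisfies $\phi'(0)=D(A\|B)$.

We define the *truncated Chernoff information* by
$$C_\sigma(A,B)=\min\Big\{\sup_{0<s<\sigma}\phi_{A,B}(s),\ \sup_{0<s<\sigma}\phi_{B,A}(s)\Big\}.$$
Thus $C_1=C$. For positive $A\ne B$, concavity gives
$$\sigma\,C(A,B)\le C_\sigma(A,B)\le\sigma\,D(A\|B).\tag{2}$$

### 2.3 Method of types

The type $P_{\vec x}$ of a sequence $\vec x$ is its empirical distribution.

**Lemma 1** ([12, Ch. 11]). *There are at most $(n+1)^k$ types of length $n$. If $W$ is one of them and $\vec x$ is i.i.d. with distribution $P$, then*
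$$(n+1)^{-k}e^{-nD(W\|P)}\le\Pr(P_{\vec x}=W)\le e^{-nD(W\|P)} .$$
*Given its type, $\vec x$ is uniform on the type class.*

### 2.4 Problem statement

There are $M\ge2$ hypotheses with fixed positive priors and unknown distributions $P_1,\dots,P_M$. Under $\mathcal H_i$, the test sequence $\vec x\in\mathcal X^n$ is i.i.d. with distribution $P_i$. For each $j$ we also observe an independent training sequence $\vec t_j$ of length $N=\lceil\alpha n\rceil$, drawn i.i.d. from $P_j$. Its type is denoted by $Q_j$. The error probability $P(e)$ is averaged over the hypotheses and over all the sequences, and the error exponent is
$$E=\liminf_{n\to\infty}-\frac1n\ln P(e).$$

A *plug-in test* maps each $\vec t_j$ to a weight vector $f_j\in[-\infty,\infty)^{\mathcal X}$ and chooses the smallest $j$ that maximizes $\langle P_{\vec x},f_j\rangle$. The map may depend on $j$, on $n$ and on all parameters of the problem. It may not depend on the other training sequences.

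The choice $f_j=\ln\bar P_j$ gives the NN rule
$$\text{choose }\mathcal H_j,\qquad j=\arg\min_i D(P_{\vec x}\|\bar P_i),\tag{3}$$
with an arbitrary estimator $\bar P_j$. The definition also covers bias terms, and rules such as the Euclidean nearest centroid.

We consider three separation conditions, each imposed on all pairs $i\ne j$. Here $d>0$ is fixed, and $A\neq B$ are fixed positive distributions on some finite set.

- **(S1)** $C(P_i,P_j)\ge d$.
- **(S2)** $\phi_{P_i,P_j}(1/2)\ge d$.
- **(S3)** Either $\phi_{P_i,P_j}\ge\phi_{A,B}$ on $(0,1)$, or $\phi_{P_i,P_j}\ge\phi_{B,A}$ on $(0,1)$.

Condition (S3) says that every pair is at least as distinguishable as a given reference pair. For each condition we seek
$$E^*(k,\alpha)=\sup_{\text{plug-in tests}}\ \inf_{P_1,\dots,P_M}E,$$
where the infimum is over the distributions that satisfy the condition. With known distributions, the corresponding values for large $k$ are $d$, $d$ and $C(A,B)$.

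## 3. Error probability of plug-in tests

The following heuristic explains the role of $\sigma$. Suppose that a letter fills a small fraction $w$ of the test sequence but is missing from the training sequence of the true hypothesis. In the worst case this costs about $w\ln(1+\alpha)$ in the exponent, and it moves the log-likelihood ratio by about $w\ln k$. Misleading evidence is thus available at price $\sigma$ per unit. The usual exponential tilting supplies it at marginal price $s$, so values $s>\sigma$ play no part.

### 3.1 The rounded test

We analyze the rule (3) with
$$\bar P_j=\frac{Q_j+\epsilon G}{1+\epsilon\sum_xG(x)},\qquad\epsilon=\frac1{K\ln K},\tag{4}$$
in two cases.

- *Uniform rounding:* $G\equiv1$ and $K=k$. This is (1), and it is a plug-in test.
- *Pooled rounding:* $G=\frac1k+\sum_lQ_l$ and $K\ge M+1$. This is not a plug-in test, and it will serve as a benchmark.

In both cases $G>0$, $G\ge Q_j$ for all $j$, and $\sum_xG(x)\le K$.

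The main tool is a version of the Donsker–Varadhan inequality in which the function is normalized under the training type instead of the true distribution.

**Proposition 1.** *Let $\Gamma\ge e^4$, and let $z:\mathcal X\to(0,\Gamma]$ satisfy $\langle Q,z\rangle\le1$. Then, for all distributions $W$ and $P$,*
$$D(W\|P)+\alpha D(Q\|P)\ \ge\ \Big(1-\frac2{\ln\Gamma}\Big)\sigma_\Gamma\,\langle W,\ln z\rangle .$$

**Theorem 1.** *For each $\eta\in(0,\frac12)$ there is $K_0(\eta)$ such that the following holds for both roundings whenever $K\ge K_0(\eta)$. Suppose that for every ordered pair $i\ne j$ there are $t\in[\eta,1-\eta]$ and $b\in[\eta,1/\eta]$ with*
$$\phi_{P_i,P_j}(t)\ge b,\qquad b\min\{1,\sigma_K/t\}\ge E_0 .$$
*Then, for every $n$,*
$$P(e)\le M(n+1)^k(N+1)^{2k}e^{-n(1-\eta)E_0}.$$

*Proof.* Suppose that $\mathcal H_i$ is true and $\mathcal H_j$ is chosen. Put
$$W=P_{\vec x},\qquad \Lambda=\frac{Q_j+\epsilon G}{Q_i+\epsilon G}.$$
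Then $\langle W,\ln\Lambda\rangle\ge0$ and $0<\Lambda\le1+1/\epsilon$. By Lemma 1 and a union bound over $j$ and the three types, it suffices to show that
$$I:=D(W\|P_i)+\alpha D(Q_i\|P_i)+\alpha D(Q_j\|P_j)\ge(1-\eta)E_0 .$$

We may assume that $I<E_0$. Since $E_0\le\sigma_K/\eta^2\le\alpha/(\eta^2\ln K)$, Pinsker's inequality shows that $V(Q_i,P_i)$ and $V(Q_j,P_j)$ are at most $v=1/(\eta\sqrt{\ln K})$. By subadditivity,
$$(Q_j+\epsilon G)^t\le P_j^t+\big((Q_j-P_j)_++\epsilon G\big)^t,\qquad Q_i^{1-t}\le P_i^{1-t}+(Q_i-P_i)_+^{1-t}.$$
Applying these in turn, together with Hölder's inequality, gives
$$\langle Q_i,\Lambda^t\rangle\le\sum_xQ_i^{1-t}(Q_j+\epsilon G)^t\le e^{-b}+v^{1-t}+\Big(v+\frac1{\ln K}\Big)^t .$$
Let $b'=(1-\eta/2)b$. Since $e^{-b'}-e^{-b}\ge e^{-1/\eta}\eta^2/2$, the right side is at most $e^{-b'}$ once $K$ is large in terms of $\eta$.

Now apply Proposition 1 with $Q=Q_i$, $P=P_i$, $z=e^{b'}\Lambda^t$ and $\Gamma=e^{b'}(1+K\ln K)^t$. As $K\to\infty$, the ratio $\ln\Gamma/(t\ln K)$ tends to $1$ uniformly in $t$ and $b$. Hence, for large $K$ and every $\alpha$,
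$$\Big(1-\frac2{\ln\Gamma}\Big)\sigma_\Gamma\ge(1-\eta/2)\min\{1,\sigma_K/t\}.$$
Since $\langle W,\ln z\rangle\ge b'$, we obtain $I\ge(1-\eta/2)^2E_0\ge(1-\eta)E_0$. ∎

### 3.2 Arbitrary plug-in tests

Call a triple of distributions $(W,Q,Q')$ *balanced* if, for every number $v$, the sets $\{x:Q(x)=v\}$ and $\{x:Q'(x)=v\}$ have the same size and the same $W$-mass. A plug-in test cannot prefer training type $Q$ to training type $Q'$, at test type $W$, under all labelings of the letters and the hypotheses. This leads to the following bound.

**Proposition 2.** *Let $W,Q,Q',P$ be positive on a set $\mathcal Y\subseteq\mathcal X$ with $|\mathcal Y|\le k-M+2$, and let $(W,Q,Q')$ be balanced. Let $P_3,\dots,P_M$ be distinct point masses outside $\mathcal Y$. For every plug-in test there are a permutation $\pi$ of $\mathcal Y$ and an assignment $\{P_1,P_2\}=\{\pi P,\pi Q'\}$ for which*
$$E\le D(W\|P)+\alpha D(Q\|P).$$

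We construct balanced triples in two steps. Call a positive pair $(A,B)$ *geometric* if $B$ is a rearrangement of $A$ and all values of $A$ lie in one progression $c,c\rho^{-1},c\rho^{-2},\dots$ with $\rho>1$. Such pairs approximate every positive pair.

**Proposition 3.** *For positive $A\ne B$ and $\eta>0$, there are a geometric pair $(A',B')$ and $\eta'>0$ such that*
$$(1+\eta')\phi_{A,B}\le\phi_{A',B'}\le(1+\eta)\phi_{A,B}\quad\text{on }(0,1).$$

The second step multiplies a geometric pair by a Zipf-like distribution, whose mass is spread evenly over order $\ln k$ scales. This leaves the Chernoff curve unchanged and reduces the imbalance to order $1/\ln k$. The near invariance of Zipf's law under products is also the mechanism behind the embezzling states of van Dam and Hayden [13]. Here we need exact balance, at a cost with the sharp constant.

**Proposition 4.** *Fix a geometric pair $A\ne B$. For all large $k$, every $\alpha>0$ and every positive $Y$ on the alphabet of $A$, there are positive $W,Q,Q',P$ on a set of $o(k)$ letters such that $(W,Q,Q')$ is balanced,*
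$$\phi_{P,Q'}\ge(1-o(1))\,\phi_{A,B}\quad\text{on }(0,1),\tag{5}$$
*and, with $\mu=\langle Y,\ln(A/B)\rangle$,*
$$D(W\|P)+\alpha D(Q\|P)\le D(Y\|A)+\frac{\ln(1+\alpha)}{\ln k}\big(|\mu|+o(1)\big).\tag{6}$$
*The $o(\cdot)$ terms refer to $k\to\infty$ and are uniform in $\alpha$ and $Y$.*

**Theorem 2.** *Fix $M$, positive $A\ne B$, and $\eta>0$. There is $k_0$ such that, for all $k\ge k_0$, every $\alpha>0$ and every plug-in test, some $P_1,\dots,P_M$ satisfying (S3) have*
$$E\le(1+\eta)\,C_\sigma(A,B).$$

*Proof.* Take $P_3,\dots,P_M$ to be point masses on otherwise unused letters, so that (S3) constrains only $P_1$ and $P_2$.

If $1+\alpha\ge k$, take $(P_1,P_2)=(A,B)$. Even a test that knows the distributions has $E\le C(A,B)$ [3], and here $C(A,B)=C_\sigma(A,B)$.

Now let $1+\alpha<k$. Since $k_0$ can be chosen to serve both orders of $A$ and $B$, we may assume that $C_\sigma(A,B)=\sup_{s<\sigma}\phi_{A,B}(s)$. Take $(A',B')$ from Proposition 3, applied with $\eta/2$. Let $\psi=\phi_{A',B'}$, let $s_0$ be its maximizer, and put $s=\min\{\sigma,s_0\}$.

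Apply Proposition 4 to $(A',B')$ with $Y\propto(A')^{1-s}(B')^s$. Direct computation gives
$$\mu=\psi'(s)\ge0,\qquad D(Y\|A')=\psi(s)-s\psi'(s).$$
Since $(\sigma-s)\psi'(s)=0$, the right side of (6) equals $\psi(s)+o(1)\sigma$. Proposition 2 therefore provides $P_1,P_2$ with
$$E\le(1+\eta/2)\,C_\sigma(A,B)+o(1)\sigma .$$
By (2), this is at most $(1+\eta)C_\sigma(A,B)$ for large $k$. By (5), we also have $\phi_{P,Q'}\ge(1-o(1))(1+\eta')\phi_{A,B}\ge\phi_{A,B}$, so (S3) holds. ∎

## 4. Application: the required training length

The two theorems match under each of the separation conditions.

**Theorem 3.** *Fix $M$ and the separation condition. As $k\to\infty$, uniformly in $\alpha>0$,*
$$E^*(k,\alpha)=(1+o(1))\cdot\begin{cases}\sigma d&\text{under (S1)},\\ \min\{1,2\sigma\}\,d&\text{under (S2)},\\ C_\sigma(A,B)&\text{under (S3)}.\end{cases}$$
*In all three cases this value is attained by the NN rule with the rounding (1) and $\epsilon=1/(k\ln k)$.*

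*Proof.* For the lower bounds, fix a small $\tau>0$. In each case we choose $t$ and $b$ from compact subsets of $(0,1)$ and $(0,\infty)$ that do not depend on $k$, $\alpha$ or the $P_i$. Theorem 1 then applies for all small $\eta$. We let $k\to\infty$, then $\eta\to0$, and then $\tau\to0$.

Under (S1), pick $s$ with $\phi_{P_i,P_j}(s)\ge(1-\tau)d$, and let $t$ be the point of $[\tau,1-\tau]$ nearest to $s$. The monotonicity properties in Section 2.2 allow $b=(1-\tau)^2d$. Moreover, $\min\{1,\sigma/t\}\ge\sigma$.

Under (S2), take $t=1/2$ and $b=d$.

Under (S3), let $\phi$ be a reference curve lying below $\phi_{P_i,P_j}$, and let $s_0>\tau$ be its maximizer. Take $t=\max\{\tau,\min\{\sigma,s_0\}\}$ and $b=\phi(t)$.

- If $\sigma\ge\tau$, then $b\min\{1,\sigma/t\}=\sup_{s<\sigma}\phi(s)$.
- If $\sigma<\tau$, this product is $\sigma\phi(\tau)/\tau$, while $\sup_{s<\sigma}\phi(s)\le\sigma\phi'(0)$. The ratio $\phi(\tau)/(\tau\phi'(0))$ tends to $1$ as $\tau\to0$.

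For the upper bounds, Theorem 2 settles (S3). For the other conditions, consider
$$A=(1-u,\,u),\qquad B=(e^{-d'},\,1-e^{-d'}).$$
As $u\to0$, we have $\phi_{A,B}(s)\to sd'$ and $D(A\|B)\to d'$.

- If $d'>d$ and $u$ is small, then (S3) for this pair implies (S1). Theorem 2 and (2) give the bound $\sigma d$ as $d'\downarrow d$.
- If $d'>2d$ and $u$ is small, then (S3) implies (S2). This gives the bound $2\sigma d$.

Finally, choose $p$ so that the symmetric pair $(p,1-p)$, $(1-p,p)$ has $\phi(1/2)=C=d$. This pair gives the bound $d$ under (S2). ∎

Theorem 3 has the following consequences.

*i)* Under (S1), the training ratio needed to guarantee a fraction $\theta\in(0,1)$ of the Chernoff information is $\alpha=k^{\theta+o(1)}$. For fixed $\alpha$, the best exponent is asymptotic to $d\ln(1+\alpha)/\ln k$ and tends to zero. No other smoothing method improves even the constant.

*ii)* Under (S3), let $s_0$ maximize $\phi_{A,B}$. Then $C_\sigma(A,B)=C(A,B)$ exactly when $\sigma\ge\max\{s_0,1-s_0\}$. Thus, for every reference pair, retaining the full exponent requires $\alpha\ge k^{1/2-o(1)}$.

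*iii)* The loss is caused by separate training. Fix $\theta<1$ and $d$, and use pooled rounding with $K=\max\{M+1,K_0(\eta)\}$ for a sufficiently small $\eta$. If $\alpha\ge K-1$, then $\sigma_K=1$. The choice of $t$ and $b$ made above for (S1) then gives $E\ge\theta d$ on *every* finite alphabet. This test is still an NN rule, and it still needs only $O(Mn)$ operations after training.

*iv)* The rounding in (1) must not vanish with the training length, as it does in Laplace's rule $\epsilon=1/N$. To see this, let $P_1=(1-p,p)$ and $P_2=(p,1-p)$. With probability $(1-p)^N$, the sequence $\vec t_1$ misses the second letter. If $\epsilon\to0$, a typical test sequence from $P_1$ then has $D(P_{\vec x}\|\bar P_1)\to\infty$, while $D(P_{\vec x}\|\bar P_2)$ stays bounded for typical $\vec t_2$. Hence $E\le-\alpha\ln(1-p)$. Letting $p\to0$ shows that such rules guarantee no positive exponent, however large $d$ and $\alpha$ are.

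## 5. Concluding remarks

We have determined the best error exponent of tests that learn a separate linear score for each hypothesis. It is the Chernoff information with its parameter truncated at $\ln(1+\alpha)/\ln k$. A single instance of the rounding in [4] attains it, without knowledge of $\alpha$ or of the separation.

The result takes $n\to\infty$ first and $k\to\infty$ afterwards. Our error terms decay slowly in $k$, so the theorem does not identify the best rounding on a small alphabet. We have also not determined the best jointly trained linear test when $M$ is large. Theorem 1 shows that pooling can replace $\ln k$ by about $\ln M$, but Proposition 2 does not apply to pooled weights. Whether this dependence on $M$ is necessary remains open.

## 6. Appendix

### 6.1 Proof of Proposition 1

The left side increases with $\alpha$, and $\sigma_\Gamma$ is constant for $1+\alpha\ge\Gamma$. We may therefore assume that $1+\alpha\le\Gamma$. Put
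$$\delta=\frac2{\ln\Gamma}\le\frac12,\qquad\theta=(1-\delta)\frac{\ln(1+\alpha)}{\ln\Gamma},\qquad g(u)=u^\theta+\alpha e^{-\theta(u-1)/\alpha}.$$
We claim that $g\le g(1)=1+\alpha$ on $(0,\Gamma]$.

At $u=\Gamma$ the claim reads
$$\frac{(1+\alpha)^{1-\delta}-1}{\alpha}+e^{-v}\le1,\qquad v=(1-\delta)\frac{(\Gamma-1)/\ln\Gamma}{\alpha/\ln(1+\alpha)}.\tag{7}$$
The first term is at most $\min\{(1+\alpha)^{-\delta},\,1-\delta\}$, and the function $(u-1)/\ln u$ is increasing. There are two cases.

- If $1+\alpha\ge\sqrt\Gamma$, then $v\ge1/2$, and the left side of (7) is at most $e^{-1}+e^{-1/2}<1$.
- If $1+\alpha<\sqrt\Gamma$, then $v\ge\sqrt\Gamma/4$. Hence $e^v\ge1+\sqrt\Gamma/4\ge\ln\sqrt\Gamma=1/\delta$, and (7) holds again.

The derivative $g'(u)$ has the sign of
$$c(u)=\theta(u-1)/\alpha-(1-\theta)\ln u,$$
which is strictly convex and vanishes at $1$. Since $g(\Gamma)\le g(1)$, we must have $c'(1)<0$. Thus $g$ increases on $(0,1)$, and on $(1,\infty)$ it first decreases and then increases. Its maximum on $(0,\Gamma]$ is attained at $1$ or at $\Gamma$, which proves the claim.

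For every positive function $h$ we have the standard bound
$$D(W\|P)\ge\langle W,\ln h\rangle-\langle P,h\rangle+1 .$$
Apply it to $W$ with $h=z^\theta$, and to $Q$ with $h=e^{-\theta(z-1)/\alpha}$. This gives
$$D(W\|P)+\alpha D(Q\|P)\ge\theta\langle W,\ln z\rangle+\theta\big(1-\langle Q,z\rangle\big)+\big(1+\alpha-\langle P,g(z)\rangle\big).$$
The last two terms are nonnegative. ∎

### 6.2 Proof of Proposition 2

Permutations act on distributions by $(\pi Q)(\pi y)=Q(y)$.

Assume first that $W$ and $Q$ are rational, with common denominator $L$. There are infinitely many positive integers $u$ with $\lceil\alpha u\rceil-\alpha u<1/L$. For $n=Lu$, both $n$ and $N$ are multiples of $L$. Fix such an $n$.

For each $j\in\{1,2\}$ and each rearrangement $R$ of $Q$, draw independently a uniform sequence of type $R$. Let $f_j^R$ be the weight vector that the test assigns to this sequence as training data for $\mathcal H_j$.

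In *configuration* $(j,\pi)$, the test type is $\pi W$, hypothesis $j$ has the drawn sequence of type $\pi Q$, and hypothesis $3-j$ has the drawn sequence of type $\pi Q'$. Suppose that the test chooses $j$ in every configuration $(j,\pi)$. Then, for all $\pi$,
$$\langle\pi W,f_1^{\pi Q}\rangle\ge\langle\pi W,f_2^{\pi Q'}\rangle,\qquad\langle\pi W,f_2^{\pi Q}\rangle>\langle\pi W,f_1^{\pi Q'}\rangle.\tag{8}$$

Let $g_j(v)$ be the average of $f_j^R(x)$ over the pairs $(R,x)$ with $R(x)=v$. The permutations act transitively on these pairs. Therefore the averages over $\pi$ of $f_j^{\pi Q}(\pi y)$ and $f_j^{\pi Q'}(\pi y)$ are $g_j(Q(y))$ and $g_j(Q'(y))$, respectively. Since the triple is balanced,
$$\sum_yW(y)g_j(Q(y))=\sum_yW(y)g_j(Q'(y))=:a_j .$$
The strict inequality in (8) shows that $a_2$ is finite. Averaging (8) over $\pi$ now gives $a_1\ge a_2>a_1$, a contradiction.

So every draw has a failing configuration. Consequently, some fixed configuration $(j,\pi)$ fails with probability at least $1/(2|\mathcal Y|!)$. Set $P_j=\pi P$ and $P_{3-j}=\pi Q'$. By Lemma 1,
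$$P(e\mid\mathcal H_j)\ge\frac{e^{-nD(W\|P)-ND(Q\|P)}}{2|\mathcal Y|!\,(n+1)^k(N+1)^{2k}} .$$
One configuration occurs for infinitely many $n$, and the bound on $E$ follows.

In the general case, keep the level sets of $Q$ and $Q'$ fixed. Balance and normalization are then linear constraints with integer coefficients, so there are rational balanced triples $(\tilde W,\tilde Q,\tilde Q')$ converging to $(W,Q,Q')$. Use these as the types, keeping $\pi P$ and $\pi Q'$ as the true distributions. The same argument gives
$$\min_{j,\pi}E\le D(\tilde W\|P)+\alpha D(\tilde Q\|P)+\alpha D(\tilde Q'\|Q').$$
Passing to the limit completes the proof. ∎

### 6.3 Proof of Proposition 3

The curve of any distinct positive pair lies between two positive multiples of $\min\{s,1-s\}$, and curves add under products. Multiply $A$ by $(\frac12+u,\frac12-u)$ and $B$ by $(\frac12-u,\frac12+u)$. For small $u>0$, the curve $\tilde\phi$ of the resulting pair $(\tilde A,\tilde B)$ satisfies
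$$(1+2\eta')\phi_{A,B}\le\tilde\phi\le(1+\eta/2)\phi_{A,B}$$
for some $\eta'>0$. It remains to approximate $\tilde\phi$ by curves of geometric pairs, with uniformly small relative error.

Let $\nu$ be the law of $\tilde B/\tilde A$ under $\tilde A$, so that $e^{-\tilde\phi(s)}=\int r^s\,d\nu(r)$. This law has finite support in $(0,\infty)$ and mean one. Hence it is a finite mixture of the point mass at $1$ and mean-one laws on two points. Indeed, subtracting the largest possible multiple of such a law removes a support point, and this can be repeated.

For $\rho>1$ and integers $a,b\ge1$, consider the letters $i=0,\dots,a+b-1$ with the two weightings
$$\rho^{-i}\qquad\text{and}\qquad\rho^{-((i+a)\bmod(a+b))}.$$
The second is a rearrangement of the first, and its ratio to the first takes only the values $\rho^{-a}$ and $\rho^b$. After normalization, this cycle realizes the unique mean-one law on these two points. As $\rho\downarrow1$, such laws approximate every component of $\nu$. For the point mass we use $a=b=1$.

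Take disjoint copies of these cycles, with a common $\rho$ and with multiplicities that approximate the mixture weights, and normalize. We obtain geometric pairs whose ratio laws converge weakly to $\nu$ within a fixed compact subset of $(0,\infty)$. Their curves converge to $\tilde\phi$ in $C^1[0,1]$. All the curves vanish at $0$ and $1$, so the error is $o(1)\min\{s,1-s\}$, as required. ∎

### 6.4 Proof of Proposition 4

Write $A(y)=c\rho^{-a(y)}$ and $B(y)=c\rho^{-b(y)}$, where $a(y),b(y)\in\{0,\dots,h\}$. Then
$$\langle Y,b-a\rangle=\frac{\mu}{\ln\rho},\qquad|\mu|\le h\ln\rho .$$
Implied constants below depend only on $(A,B)$. Let $m$ be the largest integer with $m^6\rho^m\le k$, so that $m\ln\rho\sim\ln k$.

*The Zipf-like factor.* Put $r=\lceil\sqrt m\rceil$, and define a trapezoid on the integers by
$$\omega(l)=\big(\min\{l,\ r,\ m-l\}\big)_+ .$$
With $\nabla\omega(l)=\omega(l)-\omega(l-1)$, we have
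$$\sum_l\omega(l)=r(m-r),\qquad\|\nabla\omega\|_1=2r,\qquad\|\nabla^2\omega\|_1=4 .$$
Since $\omega(l-j)=\omega(l)-\sum_{u=0}^{j-1}\nabla\omega(l-u)$, it follows that
$$\|\omega(\cdot-j)-\omega+j\nabla\omega\|_1\le2h^2,\qquad0\le j\le h.\tag{9}$$

Let
$$n_l=\lceil m^3\omega(l)\rho^l\rceil,\qquad\tilde\omega(l)=\frac{n_l\rho^{-l}}{m^3},\qquad S=\sum_l\tilde\omega(l).$$
Then $\|\tilde\omega-\omega\|_1\le m^{-2}$ and $S\ge r(m-r)$. Let $Z$ be a distribution that has, for each $l$, exactly $n_l$ letters of probability $\rho^{-l}/(m^3S)$.

Consider $Y\times Z$, $A\times Z$ and $B\times Z$ on the product alphabet, whose letters we call *old*. There are $O(m^5\rho^m)=o(k)$ of them. The last two distributions are rearrangements of each other, and their values are among the numbers
$$v_i=\frac{c\rho^{-i}}{m^3S},\qquad i\in J=\{0,\dots,m+h\}.$$
For large $m$, every $v_i$ is at most $m^{-4}$.

*The imbalance.* Let $\beta(i)$ and $\beta'(i)$ be the masses that $Y\times Z$ gives to the sets $\{A\times Z=v_i\}$ and $\{B\times Z=v_i\}$. Their difference is
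$$\Delta(i)=\beta'(i)-\beta(i)=\frac1S\sum_yY(y)\big[\tilde\omega(i-b(y))-\tilde\omega(i-a(y))\big].$$
It sums to zero, and (9) gives
$$\xi:=\frac12\|\Delta\|_1\le\frac{r|\mu|/\ln\rho+2h^2+m^{-2}}{r(m-r)}=\frac{|\mu|+o(1)}{\ln k}.\tag{10}$$

*Restoring balance.* Add one *new* letter for each $(i,j)\in J^2$. Define $W$, $Q$ and $Q'$ by normalizing the following weights, where the fraction is read as zero if $\xi=0$.

| | old letters | new letter $(i,j)$ |
|---|---|---|
| $W$ | $Y\times Z$ | $\Delta_+(i)\Delta_-(j)/\xi+2m^{-4}$ |
| $Q$ | $A\times Z$ | $v_i$ |
| $Q'$ | $B\times Z$ | $v_j$ |

Then $Q'$ is a rearrangement of $Q$. Before normalization, the $W$-weights of level $i$ of $Q$ and of level $i$ of $Q'$ are
$$\beta(i)+\Delta_+(i)+2|J|m^{-4}\qquad\text{and}\qquad\beta'(i)+\Delta_-(i)+2|J|m^{-4}.$$
These are equal, so the triple is balanced.

Let $w$ and $q$ be the total masses of the new letters under $W$ and $Q$. Then $w\le\xi+O(m^{-2})=O(1/m)$. For large $m$, the normalizing constant of $W$ is at most $2$. Hence $W\ge m^{-4}\ge Q$ on every new letter, and in particular $q\le w$.

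*The true distribution.* Put $p=(w+\alpha q)/(1+\alpha)$, so that $q\le p\le w$. Define
$$P=(1-p)\,A\times Z\ \text{ on the old letters},\qquad P=\frac{W+\alpha Q}{1+\alpha}\ \text{ on the new letters}.$$
On the new letters we have $W\le(1+\alpha)P$ and $Q\le P$. They therefore contribute at most $w\ln(1+\alpha)$ to $D(W\|P)+\alpha D(Q\|P)$.

The old letters contribute
$$(1-w)D(Y\|A)+(1-w)\ln\frac{1-w}{1-p}+\alpha(1-q)\ln\frac{1-q}{1-p}.$$
By $\ln u\le u-1$, this is at most
$$D(Y\|A)+\frac\alpha{1+\alpha}\cdot\frac{(w-q)^2}{1-p}.$$
Since $\alpha/(1+\alpha)\le\ln(1+\alpha)$, the total is at most
$$D(Y\|A)+\big(\xi+O(m^{-2})\big)\ln(1+\alpha).$$
Together with (10), this proves (6).

*Separation.* Write $\phi=\phi_{A,B}(s)$. Hölder's inequality on the new letters, followed by the arithmetic–geometric mean inequality and $p,q\le w$, gives
$$e^{-\phi_{P,Q'}(s)}\le(1-p)^{1-s}(1-q)^se^{-\phi}+p^{1-s}q^s\le(1-w)e^{-\phi}+w .$$
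Therefore
$$\phi_{P,Q'}(s)\ge\phi-w(e^\phi-1)\ge\big(1-we^{C(A,B)}\big)\phi,$$
which proves (5). ∎
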